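# One Type Is Cheap, Two Are Not: The Worst-Case Price of Uncertainty in Robust Influence Maximization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wilder et al. (AAMAS 2017) model seeding under parameter uncertainty as a game in which nature picks one propagation probability for each of a few edge types. They approximate its minimax strategy. We ask how small the value of this game can be, and call its reciprocal the price of uncertainty. Consider single-stage independent cascades on directed networks with $n$ nodes and $K$ seeds. Fix $d$ types whose probabilities range over fixed nondegenerate intervals bounded away from zero, and let $n/K\to\infty$. With one type, the worst-case price is $\Theta(\log(n/K))$. With $d\ge2$ types and $K\ge n^{1/(d+2)}$, it is $(n/K)^{\frac{d-1}{d+1}\pm o(1)}$. The upper bound holds for every budget and is achieved in polynomial time. For smaller budgets we prove a lower bound of $n^{\frac{d-1}{d+2}-o(1)}$. When nodes retry until a deadline, the upper bound persists, and we prove a lower bound with half its exponent for a suitable deadline.

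**Keywords:** Robust influence maximization, game theory, percolation

## 1. INTRODUCTION

An organization that spreads a health message through a social network can often label ties as strong or weak, but cannot say how likely either kind is to transmit. Wilder, Yadav, Immorlica, Rice and Tambe [12] built their model on this observation. Edges fall into a few types, nature chooses a probability for each type, and the influencer is scored against the best seed set for nature's choice. Their algorithms come within a constant factor of the value of this game, up to a small additive error. On their shelter networks they obtain a score of about 90%.

A guarantee relative to the value leaves open how large the value is. If every edge has its own unknown probability, the value can be of order $K/n$, which any seed set achieves. *How much protection does a small number of types provide?*

We answer in three parts, for a single stage of the standard independent cascade model in which any node can be seeded. We ignore logarithmic factors in $n$ that arise only when the intervals approach zero.

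First, one unknown probability costs a factor $\Theta(\log(n/K))$ in the worst case.

Second, any fixed number $d$ of types gives a polynomial improvement on the trivial bound. Every network has a strategy that loses at most $(n/K)^{(d-1)/(d+1)}$, up to a logarithmic factor.

Third, this exponent is optimal for every $d\ge2$ when $K\ge n^{1/(d+2)}$, however narrow the fixed intervals are. Strong and weak ties can therefore cost a cube root of $n/K$, and three types can cost a square root.

**Overview of our approach:** We classify a target by how many nodes can reach it. If more than $B$ can, random seeds reach it with probability $\Omega(BK/n)$. If fewer can, its fate is insensitive to parameter changes of size about $B^{-1/2}$, so a guess on a grid of that spacing suffices. Monotonicity removes one dimension of the grid. Balancing $B^{(d-1)/2}$ against $n/(KB)$ gives the exponent. For the lower bound we build a network of nearly critical gadgets that tests nature's parameters at many scales. The main difficulty is that the influencer may seed inside the gadgets, so every internal node must be a poor hedge.

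## 2. ROBUST INFLUENCE MAXIMIZATION

**Problem overview:** A network is a simple directed graph on $n$ nodes whose edges have types in $\{1,\dots,d\}$. Nature chooses $\theta$ from a box $\mathcal P=\prod_i[a_i,b_i]\subseteq[0,1]^d$. The influencer chooses $K$ seeds without seeing $\theta$. As in the first part of [12, Section 5], there is one stage and every chosen node attends. We write $r=n/K$ and treat $d$ as a constant.

**Influence model:** Each edge of type $i$ is independently *live* with probability $\theta_i$. A node is influenced if a seed reaches it along live edges [8]. Section 7 treats the variant with repeated attempts used in [12].

**Objective formalization:** Let $g_S(\theta)$ be the expected number of nodes influenced by $S$, and let $g_{OPT}(\theta)=\max_{|S|=K}g_S(\theta)$. The function $g_S(\theta)$ is nondecreasing in $\theta$, and it is monotone and submodular in $S$ [8]. The influencer's payoff is $g_S(\theta)/g_{OPT}(\theta)$. Dividing by greedy's spread instead, as in [12], changes our bounds only by a constant factor.

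## 3. THE PRICE OF UNCERTAINTY

**DEFINITION 1.** *The* price *of an instance is the reciprocal of*
$$\max_x\ \min_{\theta\in\mathcal P}\ \mathbb E_{S\sim x}\left[\frac{g_S(\theta)}{g_{OPT}(\theta)}\right],$$
*where $x$ ranges over distributions on seed sets of size $K$.*

Since $K\le g_S\le n$, the price lies between $1$ and $r$.

Our lower bounds all use the following consequence of subadditivity. For any finite family of scenarios $\theta^z\in\mathcal P$, with $z$ uniformly random,
$$\frac1{\text{price}}\le K\max_{u}\ \mathbb E_z\left[\frac{g_{\{u\}}(\theta^z)}{g_{OPT}(\theta^z)}\right].\tag{1}$$

**Example 1:** Let $K=1$. Join each of $n/2$ sources to the same $n/2$ leaves, and give each source its own edge type. In each scenario one type has probability $1$ and the others have probability $0$. The optimum exceeds $n/2$, while every node has average spread at most $2$. So the price is at least $n/4$ when the number of types is unrestricted.

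With one type, the scenarios are totally ordered, and a seed set that is good at $\theta$ stays good until the optimum doubles. With two types, nature can raise one probability while lowering the other. Our hard networks exploit these incomparable scenarios.

## 4. RELATED WORK

Three lines of work bear on our results. The first is robust influence maximization. He and Kempe [6] prove hardness and bicriteria results. Wilder et al. [12] and Kalimeris et al. [7] discretize low-dimensional parameter spaces in order to compute robust strategies. The closest result on the value itself is due to Chen et al. [2, Theorem 3]. They give an instance with narrow intervals on which randomized seeding has ratio $O(\log n/\sqrt n)$. It uses $\sqrt n$ cliques whose probabilities vary separately, so its number of parameters grows with $n$. We know of no earlier polynomial lower bound for a bounded number of types, and no earlier general upper bound better than $r$ for two or more types.

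The second is reverse sampling, introduced by Borgs et al. [1]. The idea that random seeds take care of large components or long reverse searches appears in Eckles et al. [4] and Zhang [13]. They use it to save queries and time. We use it as a hedge against nature.

The third is the study of sharp thresholds. Moore and Shannon [9] introduced networks that amplify small differences in edge probability, and this was developed by Valiant [11] and by Dubiner and Zwick [3]. Our guards are amplifiers of this kind. Lemma 2 is a multiplicative relative of the square-root bounds on threshold slopes in [9, 10]. Lemma 3 uses standard branching-process and second-moment techniques.

## 5. A GUARANTEE FOR EVERY NETWORK

Pick a uniformly random root and run a breadth-first search backward from it. Flip an edge's coin only if the edge leads from an undiscovered node to a discovered one. Every success then discovers a new node. If $Q$ is the final discovered set, then $g_S(\theta)=n\Pr[Q\cap S\ne\emptyset]$.

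For an integer $1\le B\le r$, let $Q_B$ consist of the first $B$ discovered nodes, or all of $Q$ if there are fewer. Put
$$g^B_S(\theta)=n\Pr[Q_B\cap S\neq\emptyset].$$
The root belongs to $Q_B$, so $K\le g_S^B\le g_S$. Random seeding recovers part of what this truncation loses. Proofs of all lemmas are in the supplemental material.

**LEMMA 1.** *For every $S$ and $\theta$, a uniformly random set of $K$ nodes has expected spread at least $\frac{B}{2r}\big(g_S(\theta)-g_S^B(\theta)\big)$.*

The truncated spread varies slowly. For $p\in(0,1]$, define $\phi(p)\ge0$ by $p=1/\cosh^2\phi(p)$. This function is decreasing, and $\phi(p)\le\ln(4/p)$.

**LEMMA 2.** *Let $|S|=K$. If one coordinate $\theta_i>0$ is lowered so that $\phi(\theta_i)$ increases by $\eta$, then $g_S^B$ is multiplied by at least $\exp(-4\eta\sqrt{B\ln r})$.*

Set
$$\tau=\frac1{2n^3},\qquad \Phi=\ln\frac{4}{\max(\tau,\min_i a_i)},\qquad \Pi=(\Phi^2r)^{\frac{d-1}{d+1}}\ln r.$$
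Then $\Phi=O(\log n)$ always, and $\Phi=O(1)$ for a fixed box bounded away from zero.

**THEOREM 1.** *Every instance with $r\ge3$ has price $O(\Pi)$. A strategy achieving this bound can be computed, with high probability, in polynomial time.*

**PROOF.** If $\Pi\ge r$, any seed set will do. Otherwise let $B=\lfloor r/\Pi\rfloor$ and $\eta=1/(4d\sqrt{B\ln r})$.

The grid for type $i$ consists of $a_i$ and the points of $[\max(a_i,\tau),b_i]$ obtained by starting at its lower end and decreasing $\phi$ in steps of $\eta$. It has $O(\Phi\sqrt{B\ln r})$ points. We run Algorithm 1 on the product of these grids.

> **Algorithm 1** Guess or scatter
> 1. At each grid point $\zeta$, find a seed set $S_\zeta$ and a number $w_\zeta$ with $\max(K,\,g_{OPT}(\zeta)/4)\le w_\zeta\le g_{S_\zeta}(\zeta)$.
> 2. On each grid line parallel to the first axis, and for each integer $j$, keep the lowest point with $\lfloor\log_2(w_\zeta/K)\rfloor=j$, if there is one.
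> 3. With probability $1/2$, return $K$ uniformly random nodes.
> 4. Otherwise, return $S_\zeta$ for a uniformly random kept point $\zeta$.

Greedy with Monte Carlo estimates [8] performs line 1 in polynomial time with high probability. Since $\Phi^2B\ln r\le(\Phi^2r)^{2/(d+1)}$, the number of kept points is
$$O\big((\Phi\sqrt{B\ln r})^{d-1}\log r\big)=O(\Pi).$$

Fix $\theta$ and an optimal set $S$. If $g_S^B(\theta)\le g_{OPT}(\theta)/2$, then by Lemma 1 the random nodes obtain at least $Bg_{OPT}(\theta)/(4r)\ge g_{OPT}(\theta)/(8\Pi)$.

Otherwise, round $\theta$ down to a grid point $\zeta$ in two steps. First round the coordinates that are at least $\tau$. By Lemma 2, the spread of $S$ is still at least $g_{OPT}(\theta)/(2e)$. Then lower each remaining coordinate to $a_i$. This changes some edge with probability at most $n^2\tau$, so it costs at most $1/2$ in spread, and hence at most a factor of two. Thus $g_{OPT}(\zeta)\ge g_{OPT}(\theta)/(4e)$.

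Some kept point $\zeta'\le\zeta$ has $w_{\zeta'}\ge w_\zeta/2$. By monotonicity,
$$g_{S_{\zeta'}}(\theta)\ge g_{S_{\zeta'}}(\zeta')\ge w_\zeta/2\ge g_{OPT}(\theta)/(32e).$$
The algorithm returns this set with probability $\Omega(1/\Pi)$. ∎

## 6. NETWORKS WITH A HIGH PRICE

Fix a box with $a_i<b_i$ for all $i$. Shrinking the box cannot raise the price, so we assume it lies in $[a,b]^d$ with $0<a<b<1$. Constants may depend on the box.

Let $L$ be a large integer and let $\lambda=\lceil\ln^2L\rceil$. The notation $\tilde O$ hides powers of $\log L$, and *whp* means with probability $1-e^{-\Omega(\lambda)}$. Each connected component below has $\mathrm{poly}(L)$ nodes. We may therefore take union bounds within it, and failures add only $o(1)$ to the spread of a node.

**Strips:** A strip has a *scale* $\ell\le L$ and *thresholds* $t\in[a/e,b]^d$. Put $h=d\ell$, $D=\lceil e/a\rceil$ and $W=Dh^2$.

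There are $h$ steps. The first $\ell$ have type 1, the next $\ell$ have type 2, and so on. Let $t(s)$ be the threshold for the type of step $s$. Starting from $\mu_0=1$, define
$$D_s=\begin{cases}D&\text{if }\mu_{s-1}t(s)<1,\\1&\text{otherwise,}\end{cases}\qquad \mu_s=\mu_{s-1}D_s\,t(s).$$
By induction, $1\le\mu_s\le D$. So branching with degrees $D_s$ is critical when $\theta=t$.

A *track* has layers $0,\dots,h$, each of $W$ nodes. For step $s$, layers $s-1$ and $s$ are split into blocks of size $D_s$. Each block of layer $s-1$ is joined completely to its own block of layer $s$. The last layer is also split into $h$ equal groups.

The strip consists of $\lambda$ tracks, $h$ *inputs* and $h$ *outputs*. Each input is identified with its own node of layer 0 in every track. Output $k$ receives a type-1 edge from every node in group $k$ of every track. The strip has $\tilde O(\ell^3)$ nodes.

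We say that a strip *passes* if every output is reachable from the set of inputs, and that it *blocks* if none is.

**LEMMA 3.** *The blocks and groups can be chosen so that the following hold.*

*(a) If $\theta\ge t$, the strip passes whp.*

*(b) If $\theta_i\le t_ie^{-\lambda/\ell}$ for some $i$, the strip blocks whp.*

*(c) Suppose $\theta\le e^\epsilon t$, where $\epsilon\ge1/\ell$. Then each node reaches, in expectation, $\tilde O(\epsilon^2\ell^2)$ nodes of any one layer over all tracks, and $\tilde O(\epsilon^2\ell^2)$ outputs.*

A *wire* is a bundle of $\lambda$ internally disjoint two-edge paths of type 1. It conducts whp. A *guard* is a strip together with an *entry* node wired to all its inputs. Its *exit* is the first output. Guards already settle the case of one type.

**PROPOSITION 1.** *Let $d=1$ and fix a nondegenerate interval. For all $n,K$ with $r$ sufficiently large, some $n$-node network has price $\Omega(\log r)$.*

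**PROOF.** Let $L=4^J$, and let $\theta^j=a_1(b_1/a_1)^{j/J}$ for $1\le j\le J$. Source $j$ is the common entry of $4^j$ guards with threshold $\theta^j$ and scale $\lambda^2$. The exit of each guard has edges to $L^2$ leaves of its own.

By Lemma 3, source $j$ has spread $\Theta(4^jL^2)$ in scenarios $i\ge j$, and $O(L^2)$ in the others. Every other node has spread $O(L^2)$.

Take $K$ disjoint copies, so that $g_{OPT}(\theta^i)=\Omega(K4^iL^2)$. Summing a geometric series gives $\sum_i g_{\{u\}}(\theta^i)/g_{OPT}(\theta^i)=O(1/K)$ for every node $u$. By (1), the price is $\Omega(J)$. There are $O(KL^3)$ nodes, so we can take $J=\Theta(\log r)$ and pad with isolated nodes. ∎

**Scenarios:** From now on $d\ge2$. Let $Z=\{0,\dots,L-1\}^{d-1}$ and $N=|Z|$. Take an interior point $\bar\theta$ of the box and a constant $c\in(0,1/d]$ small enough that the following points lie in the box:
$$\theta_i^z=\bar\theta_i\,e^{cz_i/L}\quad(i<d),\qquad \theta_d^z=\bar\theta_d\,e^{-c(z_1+\dots+z_{d-1})/L}.$$
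Define $\rho(y,z)=\max_i|\ln(\theta_i^y/\theta_i^z)|$. This distance lies between $c\|y-z\|_\infty/L$ and $\|y-z\|_\infty/L$. Hence $\rho\le1$, and
$$\Pr_z[\rho(y,z)\le x]=O(x^{d-1})\qquad\text{for }x\ge1/L.\tag{2}$$

A strip or guard of scale $\ell$ has *center* $y$ if its thresholds are $e^{-1/\ell}\theta^y$. The product $\prod_i\theta^z_i$ does not depend on $z$, so some coordinate satisfies $\theta_i^z\le\theta_i^ye^{-\rho(y,z)/d}$. By Lemma 3, in scenario $z$ such a gadget whp
$$\text{passes if }\rho(y,z)\le1/\ell,\qquad\text{and blocks if }\rho(y,z)\ge2d\lambda/\ell.\tag{3}$$

**Filters:** Strips alone are not enough. In a distant scenario some types lie far above their thresholds, and one seed inside a strip can flood about $\ell^3$ nodes. We prevent this by inserting small guards often and large guards rarely.

A *chain* is a series of guards of scales $1,2,4,\dots$, in that order, where the exit of each is the entry of the next. A *filter* with center $y$ and scale $\ell\ge d$ is obtained from the strip with that center and scale by two replacements.

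- Each node in a layer $s\ge1$ becomes a chain containing all scales $\kappa=2^i$ such that $\kappa^3$ divides $s$.
- Each input becomes a chain containing all scales $\kappa=2^i$ with $\kappa^3\le\ell^2$.

All these guards have center $y$, and their scales are at most $\ell$. Incoming edges go to a chain's first entry, and outgoing edges leave its last exit. The filter's inputs are the first entries of the input chains.

**LEMMA 4.** *A filter has $\tilde O(\ell^3)$ nodes and satisfies (3). In scenario $z$, put $\epsilon=\rho(y,z)+1/\ell$. Then, in expectation:*

*(a) each node reaches $\tilde O(\epsilon^2\ell^2)$ outputs and $\tilde O(\ell^2/\epsilon)$ nodes of the filter;*

*(b) each input reaches $\tilde O(\min\{\ell^2,\epsilon^{-3}\})$ nodes of the filter.*

We now arrange filters so that a node's potential audience shrinks as the set of scenarios in which it can reach that audience grows.

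**THEOREM 2.** *Fix $d\ge2$, a box with $a_i<b_i$ for all $i$, and $\gamma>0$. For all $n,K$ with $r$ sufficiently large, some $n$-node network has price at least $X^{d-1-\gamma}$, where*
$$X=\min\{r^{1/(d+1)},\ n^{1/(d+2)}\}.$$

**PROOF.** Fix a large constant $J\ge d$, on which the $\tilde O$ notation may depend. Let $A$ be a large integer, and put $L=A^J$, $M=A^{d-1}$ and $\ell_j=A^j$. Then $N=M^J$.

*The network.* For $0\le j\le J$, partition $Z$ into $M^j$ cubes of side $L/\ell_j$, called the *cells of level $j$*. These partitions are nested, and each cell of level $j<J$ has $M$ children. A level-$j$ cell has $\rho$-diameter at most $1/\ell_j$. Choose any of its points as its center.

Each cell of level $j\ge1$ gets $LM^{J-j}/\ell_j$ filters with its center and with scale $\ell_j$. It therefore has $dLM^{J-j}$ inputs and equally many outputs. The level-0 cell has $dLN$ inputs, called *hubs*. Each hub has type-1 edges to $L^2$ leaves of its own.

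For each cell of level $j\ge1$, wire each output to $M$ inputs of the parent cell, so that each input of the parent receives exactly one wire from this child.

Level $j$ has $\tilde O(LN\ell_j^2)$ filter nodes and $\tilde O(LNM)$ wire nodes. Since $M\le L$, the network has $\tilde O(NL^3)=\tilde O(L^{d+2})$ nodes.

*The optimum is large.* In scenario $z$, seed the $dL$ inputs of the level-$J$ cell $\{z\}$. By (3), whp all filters of all cells containing $z$ pass, and all wires conduct. Every hub is then reached, so the spread is $\Omega(NL^3)$.

*Inputs.* Consider an input of a cell of level $j\ge1$ with center $y$. Call $z$ *near* this cell if $\rho(y,z)<2d\lambda/\ell_j$. Put $\epsilon=\rho(y,z)+1/\ell_j$.

If $z$ is not near, the filter blocks whp. By Lemma 4(b), the input has spread $\tilde O(\min\{L^2,\epsilon^{-3}\})$.

If $z$ is near, then $\epsilon\ell_j=\tilde O(1)$. In expectation, the input reaches $\tilde O(L^2)$ nodes of its filter and $\tilde O(1)$ outputs. Each output feeds $M$ inputs of the parent, and their onward spread uses independent edges. A hub has spread at most $L^2+1$. By induction on $j$, every level-$j$ input has spread
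$$\tilde O(M^jL^2)\tag{4}$$
in every scenario. This includes $j=0$, where every scenario counts as near.

*Every node is a poor hedge.* Let $u$ lie in a level-$j$ filter with center $y$, or on a wire leaving that filter. Let $y'$ be the center of the parent cell, and put
$$\epsilon=\rho(y,z)+1/\ell_j,\qquad\epsilon'=\rho(y',z)+1/\ell_{j-1}.$$
The triangle inequality gives $\epsilon\le2\epsilon'$. Let $\mathcal N$ be the event that $z$ is near the parent cell. On $\mathcal N$ we have $\epsilon\ell_j=\tilde O(A)$. Lemma 4(a) and the bounds for the parent's inputs give
$$\begin{aligned}g_{\{u\}}(\theta^z)&\le\tilde O(\ell_j^2/\epsilon)+\tilde O(M\epsilon^2\ell_j^2)\left((\epsilon')^{-3}+\mathbf 1_{\mathcal N}\,M^{j-1}L^2\right)\\&\le\tilde O\left(ML^2/\epsilon+\mathbf 1_{\mathcal N}\,A^2M^jL^2\right).\end{aligned}$$
By (2), $\Pr_z[\mathcal N]=\tilde O(M^{1-j})$. Since $d\ge2$ and $\epsilon\ge1/L$, (2) also gives $\mathbb E_z[1/\epsilon]=O(\log L)$. Therefore
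$$\mathbb E_z\,g_{\{u\}}(\theta^z)=\tilde O(A^2ML^2)=\tilde O(A^{d+1}L^2).\tag{5}$$
Hubs and leaves satisfy (5) as well.

*The budget.* Take $\lceil K/(dL)\rceil$ disjoint copies. In scenario $z$, let $I$ be the set of inputs of the cell $\{z\}$ in all copies. Then $|I|\ge K$, and $I$ has spread $\Omega(|I|NL^2)$. By submodularity, some $K$ of its nodes achieve a $K/|I|$ fraction of this. So $g_{OPT}(\theta^z)=\Omega(KNL^2)$ for every $z$. By (1) and (5), the price is
$$\tilde\Omega(N/A^{d+1})=\tilde\Omega\big(L^{d-1-(d+1)/J}\big).$$

The copies have $\tilde O(L^{d+1}\max\{K,L\})$ nodes in total. Choose $A=\lfloor X^{1/(J+1)}\rfloor$, which is large because $X\ge r^{1/(d+2)}$. Then
$$L^{d+1}\max\{K,L\}\le n\,(L/X)^{d+1}\le n\,A^{-(d+1)},$$
so the copies have at most $n$ nodes for large $r$. Pad with isolated nodes, which also satisfy (5). Finally, $L=\Theta(X^{J/(J+1)})$, so taking $J$ large in terms of $\gamma$ proves the theorem. ∎

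The first term in the definition of $X$ is the minimum exactly when $K\ge n^{1/(d+2)}$. Combining the results so far gives our main statement.

**COROLLARY 1.** *Fix a box with $0<a_i<b_i$ for all $i$, and let $n/K\to\infty$. If $d=1$, the largest price of an $n$-node network is $\Theta(\log(n/K))$. If $d\ge2$ and $K\ge n^{1/(d+2)}$, it is*
$$(n/K)^{\frac{d-1}{d+1}\pm o(1)}.$$

## 7. THE REPEATED-ATTEMPT SETTING

In the diffusion of [12], an influenced node keeps trying its neighbors until a horizon $T$. Suppose that each attempt along a type-$i$ edge succeeds independently with probability $\theta_i$. Equivalently, each edge has a geometric delay, and a node is influenced if some seed has a path to it of total delay at most $T$. Theorem 2 does not transfer, because a seed inside a strip has spare time for retries. However, the upper bound survives, and two types still force a polynomial price.

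**THEOREM 3.** *With repeated attempts, the following hold.*

*(a) The price bound of Theorem 1 holds for every horizon $T\ge1$, with $\tau=1/(2n^3T)$.*

*(b) Fix $d\ge2$ and a box with $a_i<b_i$ for all $i$. For all $n,K$ with $r$ sufficiently large, some $n$-node network and some horizon have price at least $r^{\frac{d-1}{2(d+1)}}/\mathrm{polylog}(r)$.*

**PROOF.** (a) Run the backward search for $T$ rounds. In each round, go through the edges into nodes discovered in earlier rounds, and flip a fresh coin for each edge whose tail is still undiscovered. This finds exactly the nodes within delay $T$ of the root. Each success discovers a new node, which is all that Lemmas 1 and 2 require. Only $T$ coins per edge matter, so the new value of $\tau$ handles the rounding step.

(b) Use the scenarios of Section 6, and let $U=L^4\lambda^2$. Create $N$ hubs, each with $NU$ leaves, and one source for each $y\in Z$. Join source $y$ to every hub by a private path with $\lceil U\theta_i^y\rceil$ edges of each type $i$.

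In scenario $z$, this path has expected delay $U\sum_ie^{x_i}+O(1)$, where $x_i=\ln(\theta^y_i/\theta^z_i)$. For $z=y$, this is $dU+O(1)$. In general, $\sum_ix_i=0$ and $|x_i|\le1$. Since $e^x\ge1+x+x^2/3$ on $[-1,1]$, the expected delay for $z\ne y$ is at least $dU+c^2L^2\lambda^2/3$.

Set $T=dU+\lfloor c^2L^2\lambda^2/6\rfloor$. Both expectations are at distance $\Omega(\lambda\sqrt U)$ from $T$. By Bernstein's inequality, whp the path is crossed before time $T$ if $z=y$, and is not crossed by time $T$ otherwise.

Thus source $y$ has spread $\Theta(N^2U)$ in scenario $y$ and $O(NU)$ in every other scenario. All other nodes have spread $O(NU)$. Taking $K$ copies and applying (1) gives price $\Omega(N)=\Omega(L^{d-1})$, using $O(KN^2U)=K\cdot\tilde O(L^{2d+2})$ nodes. Choose $L$ as large as fits, and pad with isolated nodes. ∎

## 8. CONCLUSION

We studied the value of the robust seeding game with a fixed number of edge types. For single-stage independent cascades, one type has a logarithmic worst-case price. With $d\ge2$ types, the exponent is $(d-1)/(d+1)$ once $K\ge n^{1/(d+2)}$. The high scores observed in [12] are therefore not guaranteed by having few types.

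Two gaps remain. For a single seed, we place the exponent only between $(d-1)/(d+2)$ and $(d-1)/(d+1)$. With repeated attempts, our exponents differ by a factor of two. We have not treated multistage policies or uncertain attendance.

## REFERENCES

[1] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. In *SODA*, 2014.

[2] W. Chen, T. Lin, Z. Tan, M. Zhao, and X. Zhou. Robust influence maximization. In *KDD*, 2016.

[3] M. Dubiner and U. Zwick. Amplification and percolation. In *FOCS*, 1992.

[4] D. Eckles, H. Esfandiari, E. Mossel, and M. A. Rahimian. Seeding with costly network information. arXiv:1905.04325, 2019.

[5] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

[6] X. He and D. Kempe. Robust influence maximization. In *KDD*, 2016.

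[7] D. Kalimeris, G. Kaplun, and Y. Singer. Robust influence maximization for hyperparametric models. In *ICML*, 2019.

[8] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[9] E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *Journal of the Franklin Institute*, 262, 1956.

[10] R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 37, 2007.

[11] L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5, 1984.

[12] B. Wilder, A. Yadav, N. Immorlica, E. Rice, and M. Tambe. Uncharted but not uninfluenced: Influence maximization with an uncertain network. In *AAMAS*, 2017.

[13] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

## SUPPLEMENTAL MATERIAL

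**PROOF OF LEMMA 1.** We have $g_S-g_S^B\le n\Pr[|Q|>B]$. A uniformly random set of $K$ nodes meets a fixed set of more than $B$ nodes with probability at least
$$1-(1-B/n)^K\ge1-e^{-B/r}\ge B/(2r).$$
Multiplying by $n\Pr[|Q|>B]$ gives the claim. ∎

**PROOF OF LEMMA 2.** Write $\phi=\phi(\theta_i)$. By continuity we may assume $\phi>0$.

Supply the type-$i$ coins to the search from one independent sequence. Let $\xi_1,\xi_2,\dots$ count the failures before successive successes. The search sees fewer than $B$ successes while it builds $Q_B$. So the event $\mathcal E=\{Q_B\cap S\ne\emptyset\}$ is determined by $\xi_1,\dots,\xi_B$ and by independent randomness whose law does not involve $\theta_i$. Also, $\Pr[\mathcal E]\ge1/r$.

We have $\Pr[\xi_k=x]=\tanh^{2x}\phi/\cosh^2\phi$. Differentiating gives
$$-\frac{\partial}{\partial\phi}\ln\Pr[\mathcal E]=\mathbb E[Y\mid\mathcal E],\qquad Y=\sum_{k=1}^B\left(2\tanh\phi-\frac{2\xi_k}{\sinh\phi\cosh\phi}\right).$$
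The variable $\xi_k$ has mean $\sinh^2\phi$ and variance $\sinh^2\phi\cosh^2\phi$. Each summand of $Y$ therefore has mean $0$ and variance $4$, and is at most $2$.

If $B\le\ln r$, then $Y\le2B\le2\sqrt{B\ln r}$. Otherwise, put $\beta=\frac12\sqrt{(\ln r)/B}\le\frac12$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives $\mathbb E\,e^{\beta Y}\le e^{4B\beta^2}=r$. By Jensen's inequality,
$$\exp\big(\beta\,\mathbb E[Y\mid\mathcal E]\big)\le\frac{\mathbb E\,e^{\beta Y}}{\Pr[\mathcal E]}\le r^2.$$
In both cases $\mathbb E[Y\mid\mathcal E]\le4\sqrt{B\ln r}$. Integrating over $\phi$ proves the lemma. ∎

**PROOF OF LEMMA 3.** (a) By monotonicity it suffices to take $\theta=t$. Choose all blocks and groups independently and uniformly at random. Two distinct nodes of layer $s-1$ then have, in expectation, $D_s(D_s-1)/(W-1)\le D_s^2/W$ common out-neighbors.

Consider one track. Let $F_s(v)$ count the live paths from the inputs to a node $v$ of layer $s$, and let $F_s=\sum_vF_s(v)$. Put $m_s=D_st(s)$, $\Sigma_s=\mathbb E F_s^2$ and $\Delta_s=\mathbb E\sum_vF_s(v)^2$. Then $\mathbb EF_s=h\mu_s$. Expanding the squares gives
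$$\Sigma_s\le m_s^2\Sigma_{s-1}+m_s\Delta_{s-1},\qquad\Delta_s\le m_s\Delta_{s-1}+m_s^2\Sigma_{s-1}/W.$$
Normalize by $\sigma_s=\Sigma_s/\mu_s^2$ and $\delta_s=\Delta_s/\mu_s$. Since $1\le\mu_s\le D$ and $W=Dh^2$,
$$\sigma_s\le\sigma_{s-1}+\delta_{s-1},\qquad\delta_s\le\delta_{s-1}+\sigma_{s-1}/h^2.$$
So $\sigma_s+h\delta_s$ grows by a factor of at most $1+1/h$ per step. It starts at $2h^2$, and hence $\sigma_h+h\delta_h\le2eh^2$.

Let $F$ be the sum of $F_h(v)$ over one group. Then $\mathbb EF=\mu_h$, and
$$\mathbb EF^2\le\Delta_h/h+\Sigma_h/h^2\le2e\mu_h^2.$$
By Cauchy–Schwarz, $\Pr[F>0]\ge1/(2e)$. This track therefore reaches a given output with probability at least $a/(2e)$. Here $a/(2e)$ may be replaced by $a/(2e^2)$ to cover all thresholds $t_1\ge a/e$, and we use this smaller constant.

The tracks are independent, so the expected number of unreached outputs is at most $h(1-a/(2e^2))^\lambda$. Fix blocks and groups for which the expectation over the edge coins is at most this value. Parts (b) and (c) hold for every choice.

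(b) Over any $s$ consecutive steps, the product of the numbers $m_k$ is at most $D$. The expected number of live paths crossing all $\ell$ steps of type $i$ is therefore at most $\lambda WDe^{-\lambda}$.

(c) A layer has $\tilde O(\ell^2)$ nodes, so we may assume $\epsilon<1$. We work in one track, which loses a factor of at most $\lambda$.

We first show that a node starts a live path of length $s$ with probability $O(\epsilon+1/s)$. Fix the starting layer. Let $q_k$ be the largest probability that a node $k$ layers later reaches the layer $s$ steps after the start, so that $q_s=1$.

Suppose that the $k$-th step has degree $D'$ and edge probability $p$. Harris's inequality [5] says that decreasing events are positively correlated under a product measure. It gives $q_{k-1}\le1-(1-pq_k)^{D'}$. For $x\in[0,1]$,
$$1-(1-x)^D\le Dx(1-x/2)\le\frac{Dx}{1+x/2}.$$
Consequently,
$$\frac1{q_{k-1}}\ge\frac1{D'p\,q_k}+\frac{\mathbf 1[D'=D]}{2D}.$$
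Unroll this inequality for $s'=\min\{s,\lceil1/\epsilon\rceil\}$ steps. The product of the factors $D'p$ over the first $k<s'$ steps is at most $De^{\epsilon k}\le eD$. Every step of degree $D$ thus contributes a constant to $1/q_0$. Runs of degree-1 steps have bounded length, because each such step multiplies $\mu$ by at most $b<1$. Hence $q_0=O(1/s')$, as claimed. In-degrees equal out-degrees at every step, so the same bound holds for backward paths.

Now consider a layer at distance $s$ from a node $u$. If $s\le1/\epsilon$, the expected number of live paths from $u$ to this layer is at most $eD$.

If $s>1/\epsilon$, a live path from $u$ to $v$ requires a forward path of length $\lfloor s/2\rfloor$ from $u$ and a backward path of length $\lceil s/2\rceil$ from $v$. These events involve disjoint steps, so both occur with probability $O(\epsilon^2)$. Summing over $v$ gives $O(\epsilon^2\ell^2)$.

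Both cases give $O(\epsilon^2\ell^2)$, since $\epsilon\ell\ge1$. Each node of the last layer feeds one output, so the bound for outputs follows. ∎

**PROOF OF LEMMA 4.** A guard of scale $\kappa$ has $\tilde O(\kappa^3)$ nodes and occurs in at most $h/\kappa^3$ of the layers $1,\dots,h$. Each layer has $\tilde O(\ell^2)$ chains. There are also $h$ input chains, each of size $\tilde O(\ell^2)$. This gives $\tilde O(\ell^3)$ nodes in total.

Write $\rho=\rho(y,z)$. If $\rho\le1/\ell$, then whp every guard passes, because all scales are at most $\ell$. The filter then behaves like the underlying strip. In every scenario, the chains can only remove connections from that strip. So the filter satisfies (3). Since $\theta^z\le e^\epsilon t$, Lemma 3(c) gives the bound on outputs. It also shows that a node reaches, in expectation, $\tilde O(\epsilon^2\ell^2)$ chains in each later layer.

Let $\kappa$ be the least power of two with $\kappa\ge4d\lambda/\epsilon$, so that $\kappa=\tilde O(1/\epsilon)$. If the filter contains a guard of scale $\kappa$, then $\kappa\le\ell$. This implies $\rho\ge\epsilon/2\ge2d\lambda/\kappa$. So whp every guard of scale $\kappa$ in the filter blocks.

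Assume that this happens. After leaving its own chain, a cascade from one node enters at most $H=\min\{\kappa^3,h\}$ consecutive layers, since any $\kappa^3$ consecutive layers include one that is guarded at scale $\kappa$. In each chain that it enters, it visits only guards of scale at most $\kappa$, because the scales occur in increasing order.

A scale $\kappa'\le\kappa$ that occurs in these layers has $(\kappa')^3\le H$, and it occurs in at most $2H/(\kappa')^3$ of them. The accessible parts of one chain per layer therefore have total size $\tilde O(H)$. The node's own chain has size $\tilde O(\ell^2)$. So the expected number of nodes reached is
$$\tilde O\big(\ell^2+\epsilon^2\ell^2\min\{\epsilon^{-3},\ell\}\big).\tag{6}$$
Since $\epsilon\le2$, this is $\tilde O(\ell^2/\epsilon)$, which proves (a).

For (b), suppose first that $\kappa^3\le\ell^2$. Then the input's own chain contains a guard of scale $\kappa$, and the input reaches $\tilde O(\kappa^3)=\tilde O(\min\{\ell^2,\epsilon^{-3}\})$ nodes.

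If instead $\kappa^3>\ell^2$, then $\epsilon=\tilde O(\ell^{-2/3})$. In this case (6) is $\tilde O(\ell^2)$, and $\ell^2=\tilde O(\epsilon^{-3})$. ∎
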